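# Billiards in tight spans and the unique decomposition of undirected multiflow weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weights on pairs of terminals are called *lockable* if every undirected network has one multiflow that is optimal for all of them. We prove that every nonzero metric is, in exactly one way, a sum of lockable, pairwise non-proportional metrics that cannot be decomposed further. The same holds for non-metric weights when a terminal may be a set of vertices. The summands correspond to the bands and the ergodic components of Hirai's billiard in the tight span, which we extend to all dimensions. On $n$ terminals, the largest number of summands is $(1/4+o(1))n^2$ for metrics and $(1/3+o(1))n^2$ for general weights, whereas lockable families of cuts have linear size. Every interval exchange occurs in the billiard of a finite metric. This yields two non-proportional indecomposable metrics on nine points that have the same optimal multiflows in every network. We also characterize the real weights having finitely many primitive extensions.

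## 1 Introduction and main results

Let $S$ be a finite set of terminals. A *weight* on $S$ is a symmetric function $\mu:S\times S\to\mathbf R_+$ with zero diagonal. It is a *metric* if it satisfies the triangle inequality. A *network* $G$ consists of an undirected graph $(V,E)$, a capacity $c:E\to\mathbf R_+$, and disjoint nonempty sets $V_s\subseteq V$ $(s\in S)$. A *multiflow* $f$ assigns nonnegative values to paths joining two different sets $V_s,V_t$, subject to the capacities. Writing $f(s,t)$ for the total value between $V_s$ and $V_t$, we consider the problem

$$M(G;\mu)\qquad\text{Maximize }\sum_{\{s,t\}}\mu(s,t)f(s,t)\text{ over all multiflows }f\text{ in }G.$$

Its optimal value is denoted by $\mathrm{val}_G(\mu)$, and its solutions are called *$\mu$-optimal*. This is the multiport form of the weighted maximum multiflow problem [8, Remark 5.2]. For metrics, one may equally require each $V_s$ to be a single vertex (Remark 2.3). For non-metric weights, our results refer to the multiport form.

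A family of weights is *lockable* if every network has a multiflow that is optimal for all its members. Thus $\mu_1,\dots,\mu_k$ are lockable if and only if

$$\mathrm{val}_G(\mu_1+\dots+\mu_k)=\mathrm{val}_G(\mu_1)+\dots+\mathrm{val}_G(\mu_k)\quad\text{for every }G.\tag{1.1}$$

In that case, the optimal multiflows for the sum are exactly those that are optimal for every summand. We ask:

(D) In what ways can a given weight be written as a sum of lockable weights, and into how many pieces can it break?

For sums of cuts the situation is classical. The *cut metric* of a bipartition of $S$ is $1$ on the separated pairs and $0$ elsewhere. Two bipartitions *cross* if each part of one meets each part of the other.

**Theorem 1.1** ([12], [4]). *A family of distinct cut metrics is lockable if and only if no three of its bipartitions cross pairwise. On $n\ge4$ terminals, such a family has at most $4n-10$ members.*

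The first assertion is the locking theorem of Karzanov and Lomonosov; see also [9]. The second, due to Dress, Koolen and Moulton, sharpens linear bounds of Pevzner and Fleiner [6]. Tomon [17] recently obtained a linear bound with any fixed number in place of three.

Beyond cuts, the closest results are Karzanov's decompositions of frames and other modular graphs into orbits [10, 11]. Requiring (1.1) for star networks only gives the *coherent* decompositions of metrics. These include the split decomposition of Bandelt and Dress [1] and are governed by a finite polyhedral fan [15, 16]. We know of no published answer to (D) for general metrics.

Call a nonzero weight *irreducible* if, whenever it is the sum of two lockable weights, both are multiples of it. Let $C(\mu)$ be the cone of weights $\nu$ such that, in every network, every $\mu$-optimal multiflow is $\nu$-optimal. Our first result is the following.

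**Theorem 1.2.** *For a nonzero weight $\mu$, we have:*

(1) *$C(\mu)$ is a simplicial cone. Its extreme rays are spanned exactly by its irreducible members.*

(2) *There is a unique expression $\mu=\mu_1+\dots+\mu_r$ by lockable, pairwise non-proportional, irreducible weights. They are linearly independent, and they are metrics if $\mu$ is a metric.*

We call $\mu_1,\dots,\mu_r$ the *factors* of $\mu$. Every lockable decomposition of $\mu$ is obtained by distributing the factors among the summands. Hence the largest number $r(n)$ of factors of a weight on $n$ terminals is also the largest rank of a lockable family. Define $r_{\rm met}(n)$ in the same way for metrics. In contrast to Theorem 1.1, both numbers are quadratic.

**Theorem 1.3.** *For $n\ge3$,*

$$\lfloor n^2/4\rfloor\le r_{\rm met}(n)\le(1/4+o(1))n^2,\qquad \lfloor n^2/3\rfloor\le r(n)\le(1/3+o(1))n^2 .$$

Multiplying the factors by positive numbers does not change the optimal multiflows. One might expect this to be the only ambiguity, so that an irreducible metric is determined up to scale by its optimal multiflows. This is false.

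**Theorem 1.4.** *There are two non-proportional irreducible real metrics on nine terminals that have the same optimal multiflows in every network.*

**Overview.** The proofs take place in the *tight span* $T(\mu)$, the set of minimal elements of

$$P(\mu)=\{x\in\mathbf R^S\mid x(s)+x(t)\ge\mu(s,t)\ (s,t\in S)\}.$$

It is a polyhedral complex with the $l_\infty$-metric, and each 2-face is a polygon in an $l_1$-plane. For rational $\mu$ with $\dim T(\mu)\le2$, Hirai [8, Section 8] drew a grid on $T(\mu)$ by shooting billiard balls from its vertices along the $l_1$-axes. He noted that for irrational $\mu$ the balls may run forever. We show that this billiard, terminating or not, answers (D).

Let $\Gamma$ be the 1-skeleton of $T(\mu)$, with its length measure. The dimension of $T(\mu)$ is now arbitrary. Given a 2-face and one of its two $l_1$-axes, the associated *shot* exchanges the ends of every chord that is parallel to this axis and meets the relative interior of the face. A measurable function $w:\Gamma\to[0,1]$ is *invariant* if, up to null sets,

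- it is preserved by every shot, and
- it is constant on the 1-skeleton of each face of dimension at least three.

Let $Z$ be the smallest subset of $\Gamma$ that is closed under shots and contains all vertices and all edges of faces of dimension at least three. The components of $\Gamma\setminus\overline Z$ are open segments, called *gaps*. A shot maps each gap in its domain affinely onto a gap. The union of a class of gaps connected by shots is a *band*. In Hirai's setting $Z$ is finite, and the bands correspond to the orbits of his grid.

**Theorem 1.5.** *For a nonzero weight $\mu$, there is a linear map $w\mapsto\mu_w$ from invariant functions to weights with the following properties:*

(1) *Weights $\mu_1,\dots,\mu_k$ are lockable and have sum $\mu$ if and only if $\mu_i=\mu_{w_i}$ for invariant functions with $w_1+\dots+w_k=1$.*

(2) *Up to null sets, there is a unique partition of $\Gamma$ into sets $\Gamma_1,\dots,\Gamma_r$ whose indicator functions are invariant and are mapped to the factors of $\mu$. Every band is one of the $\Gamma_i$. Every other $\Gamma_i$ lies in $\overline Z$ and is ergodic, in the sense that all invariant functions are constant on it.*

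A rational weight has finitely many primitive extensions if and only if its tight span has dimension at most two. This is due to Karzanov [10] for metrics and to Hirai [8, Corollary 10.3] in general; the definition is recalled in Section 5. The factors supply the missing condition for real weights.

**Theorem 1.6.** *For a nonzero real weight $\mu$, the following are equivalent:*

(a) *$\mu$ has finitely many primitive extensions.*

(b) *$\dim T(\mu)\le2$ and $Z$ is finite.*

(c) *$\dim T(\mu)\le2$ and every factor of $\mu$ is a multiple of a rational weight.*

Section 2 translates lockability into a splitting of the tight span, and Section 3 describes all splittings by invariant functions. Theorems 1.2 and 1.5 are proved in Section 4, and Theorem 1.6 in Section 5. Sections 6 and 7 give the two halves of Theorem 1.3. In Section 8 we realize interval exchanges by metrics and deduce Theorem 1.4.

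**Notation.** We write $\|\cdot\|$ for the $l_\infty$-norm, $\chi_A$ for the indicator of a set $A$, and $\tau_+=\max(\tau,0)$. For a pair $e$ of terminals, $\mathbf 1_e$ is the weight equal to $1$ on $e$ and to $0$ elsewhere. Functions on $\Gamma$ that agree almost everywhere are identified.

## 2 Lockable weights and splittings of $T(\mu)$

For $x\in P(\mu)$, call a pair $st$ *tight* if $x(s)+x(t)=\mu(s,t)$. The tight pairs form a graph $K(x)=K_\mu(x)$ on $S$, which has a loop at $s$ when $x(s)=0$. By [8, Lemma 3.1], $x\in T(\mu)$ if and only if every terminal lies in a tight pair, and $T(\mu)$ is the union of the bounded faces of $P(\mu)$.

We need a piecewise linear version of Dress' retraction [3].

**Lemma 2.1.** *There is a piecewise linear non-expansive map $\psi:P(\mu)\to T(\mu)$ with $\psi(x)\le x$. In particular, $\psi$ fixes $T(\mu)$.*

*Proof.* For each $s$ in turn, replace $x(s)$ by $\max_{t\ne s}(\mu(s,t)-x(t))_+$. Each step is piecewise linear and non-expansive, stays in $P(\mu)$, and increases no coordinate. It leaves $s$ in a tight pair, and tight pairs remain tight afterwards. □

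We use three consequences.

- $T(\mu)$ is contractible.
- Any $x,y\in T(\mu)$ are joined by a *geodesic chain* $x=x_0,\dots,x_m=y$. This means that consecutive points share a face and $\sum_j\|x_j-x_{j+1}\|=\|x-y\|$. Such a chain is obtained by subdividing $\psi([x,y])$.
- For $s,t\in S$, possibly equal, the set $T_{st}$ of points of $T(\mu)$ where $st$ is tight is a nonempty connected subcomplex. It is the image under $\psi$ of a nonempty face of $P(\mu)$.

Let $\mu=\mu_1+\dots+\mu_k$. A *splitting* with weights $\mu_1,\dots,\mu_k$ is a tuple of maps $\varphi_i:T(\mu)\to P(\mu_i)$ such that

$$\sum_i\varphi_i(x)=x,\qquad\sum_i\|\varphi_i(x)-\varphi_i(y)\|=\|x-y\|\qquad(x,y\in T(\mu)).$$

**Proposition 2.2.** *The following are equivalent:*

(a) *$\mu_1,\dots,\mu_k$ are lockable.*

(b) *There is a splitting with weights $\mu_1,\dots,\mu_k$.*

(c) *There are maps $\varphi_i:T(\mu)\to P(\mu_i)$ such that $\sum_i\|\varphi_i(x)-\varphi_i(y)\|\le\|x-y\|$, and $\varphi_i(x)(s)=0$ whenever $x(s)=0$.*

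*Proof.* Let $Q_G(\mu)$ be the polyhedron of lengths $\ell\in\mathbf R_+^E$ under which every path from $V_s$ to $V_t$ has length at least $\mu(s,t)$. By linear programming duality, $\mathrm{val}_G(\mu)$ is the minimum of $c\cdot\ell$ over $Q_G(\mu)$.

(a) ⇒ (b). The polyhedra $Q_G$ are closed upwards, so (1.1) for all $c\ge0$ gives

$$Q_G(\mu)=Q_G(\mu_1)+\dots+Q_G(\mu_k).\tag{2.1}$$

For a finite nonempty set $W$, let $G_W$ be the complete graph on $W$ together with, for all $x\in W$ and $s\in S$, a pendant edge from $x$ to a new vertex $(x,s)$. Put $V_s=W\times\{s\}$.

Take $W\subseteq T(\mu)$. Give the edge $xy$ length $\|x-y\|$, and the edge ending at $(x,s)$ length $x(s)$. This length $\ell$ lies in $Q_{G_W}(\mu)$, so $\ell=\sum_i\ell_i$ with $\ell_i\in Q_{G_W}(\mu_i)$. Let $\varphi_i(x)(s)$ be the $\ell_i$-distance from $x$ to $V_s$. Then

$$\varphi_i(x)\in P(\mu_i),\qquad \sum_i\varphi_i(x)\le x,\qquad \|\varphi_i(x)-\varphi_i(y)\|\le\ell_i(xy).$$

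The minimality of $x$ gives $\sum_i\varphi_i(x)=x$, and the triangle inequality then gives the second equation of a splitting on $W$. Since $0\le\varphi_i(x)\le x$, Tychonoff's theorem yields a splitting on all of $T(\mu)$.

(b) ⇒ (c) holds because $\varphi_i\ge0$.

(c) ⇒ (a). Let $\ell$ be an optimal length for $\mu$. For $v\in V$, take the vector of $\ell$-distances from $v$ to the sets $V_s$, truncated at $\max\mu$, and apply $\psi$. We obtain points $x^v\in T(\mu)$ with $x^v(s)=0$ for $v\in V_s$, and with $\|x^u-x^v\|\le\ell(uv)$ on edges. Put

$$\ell_i(uv)=\|\varphi_i(x^u)-\varphi_i(x^v)\|.\tag{2.2}$$

Along a path from $V_s$ to $V_t$, the coordinate $\varphi_i(x^v)(s)$ goes from $0$ to at least $\mu_i(s,t)$. Thus $\ell_i\in Q_G(\mu_i)$. Since $\sum_i\ell_i\le\ell$, we get $\sum_i\mathrm{val}_G(\mu_i)\le\mathrm{val}_G(\mu)$. The reverse inequality always holds. □

The last step also shows that the length $\|x^u-x^v\|$ is optimal for $\mu$, and that (2.2) is optimal for $\mu_i$.

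**Remark 2.3.** Let $\mu$ be a metric. Then $T_{ss}$ is the single point $\mu(s,\cdot)$, so $x^v$ is constant on $V_s$. Hence shrinking each $V_s$ to one vertex preserves $\mathrm{val}_G(\mu)$.

Moreover, every $\nu\in C(\mu)$ is a metric. To see this, take a path $t,s,t'$ with unit capacities. Sending one unit on each of its two edges separately is $\mu$-optimal, hence $\nu$-optimal. It follows that lockability of metrics, and the cone $C(\mu)$, may be defined using single-vertex terminals only.

## 3 Splittings and the billiard

Let $F$ be a face of $T(\mu)$, and let $K_F$ be the graph of pairs tight on all of $F$. The direction space of $F$ is

$$L_F=\{v\in\mathbf R^S\mid v(s)+v(t)=0\ (st\in K_F)\}.$$

It has the basis $e_j=\chi_{A_j}-\chi_{B_j}$ $(1\le j\le k)$, where $(A_j,B_j)$ are the bipartite components of $K_F$. These vectors have disjoint supports, so the unit ball of $L_F$ is a cube. Its vertices $\pm e_1\pm\dots\pm e_k$ are the *diagonals* of $F$.

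We fix a basis $u_1,\dots,u_k$ of diagonals as follows.

- For $k=1$, take $u_1=e_1$.
- For $k=2$, take $u_1=e_1+e_2$ and $u_2=e_1-e_2$. Then $\|a_1u_1+a_2u_2\|=|a_1|+|a_2|$, so these are the $l_1$-axes.
- For $k\ge3$, put $u_0=\sum_je_j$ and take $u_j=u_0-2e_j$. These form a basis, and $u_1+\dots+u_k=(k-2)u_0$.

A continuous map $\varphi:T(\mu)\to\mathbf R^S$ is *admissible* if it satisfies:

(A1) If $u$ is a diagonal of a face $F$ and $x,x+\tau u\in F$ with $\tau>0$, then $\varphi(x+\tau u)-\varphi(x)=\sigma u$ for some $0\le\sigma\le\tau$.

(A2) If $x(s)=0$, then $\varphi(x)(s)=0$.

**Lemma 3.1.** *Let $\varphi$ be admissible, let $F$ be a $k$-face, and let $x_0\in F$. On $F$ we have*

$$\varphi\Big(x_0+\sum_ja_ju_j\Big)=\varphi(x_0)+\sum_jg_j(a_j)u_j\tag{3.1}$$

*with nondecreasing 1-Lipschitz functions $g_j$. If $k\ge3$, then $\varphi(x)=\lambda x+v$ on $F$ for some $\lambda\in[0,1]$ and $v\in\mathbf R^S$.*

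*Proof.* Two relative interior points of $F$ are joined in $F$ by a polygonal path with directions $\pm u_j$. If they have the same coordinate $a_j$, the direction $u_j$ can be avoided. By (A1), formula (3.1) holds in the relative interior, with $g_j$ as stated. It extends to $F$ by continuity.

If $k\ge3$, a move along $u_0$ increases all $a_j$ equally. Hence (A1) gives $g_1'(a_1)=\dots=g_k'(a_k)$ at almost every point of $F$. Locally the $a_j$ vary independently, so these derivatives all equal one constant. □

**Lemma 3.2.** *For an admissible map $\varphi$, we have:*

(1) *If $y(s)-x(s)=\|y-x\|$, then $\varphi(y)(s)-\varphi(x)(s)=\|\varphi(y)-\varphi(x)\|$.*

(2) *There is a unique weight $\nu$ such that $\varphi(x)\in T(\nu)$ and $K_\mu(x)\subseteq K_\nu(\varphi(x))$ for all $x$.*

(3) *If $\varphi$ is injective on every edge, then $\varphi$ is injective, the converse of (1) holds, and $K_\mu(x)=K_\nu(\varphi(x))$ for all $x$.*

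*Proof.* (1). First let $x,y$ share a face. The claim is clear unless this face has dimension two. In that case, after changing the signs of $u_1,u_2$, write $y-x=a_1u_1+a_2u_2$ with $a_j\ge0$. The hypothesis says that $u_j(s)=1$ whenever $a_j>0$. The conclusion follows, since $\varphi(y)-\varphi(x)=a_1'u_1+a_2'u_2$ with $0\le a_j'\le a_j$.

In general, the hypothesis passes to each step of a geodesic chain from $x$ to $y$. Summing over the steps gives

$$\varphi(y)(s)-\varphi(x)(s)=\sum_j\|\varphi(x_{j+1})-\varphi(x_j)\|\ge\|\varphi(y)-\varphi(x)\|,\tag{3.2}$$

so equality holds.

(2). By (3.1), the function $\varphi(x)(s)+\varphi(x)(t)$ is constant on each face of the connected complex $T_{st}$. We must define $\nu(s,t)$ to be its value there. By (A2), $\nu(s,s)=0$.

Given $x\in T(\mu)$, put

$$\tau=\min\{x(s),\,x(t),\,(x(s)+x(t)-\mu(s,t))/2\},\qquad y=\psi(x-\tau\chi_{\{s,t\}}+\tau\chi_{S\setminus\{s,t\}}).$$

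Then $\|y-x\|=\tau$, and the coordinates $s$ and $t$ have dropped by $\tau$. If $y\in T_{st}$, put $z=y$. Otherwise $s\ne t$ and, say, $y(s)=0$. In that case put

$$\tau'=y(t)-\mu(s,t),\qquad z=\psi(y-\tau'\chi_t+\tau'\chi_{S\setminus\{s,t\}}).$$

Then $z\in T_{st}$, $z(s)=0$, and $y(t)-z(t)=\|y-z\|$. In both cases, (1) and (A2) give

$$\varphi(x)(s)+\varphi(x)(t)=\nu(s,t)+2\|\varphi(x)-\varphi(y)\|+\|\varphi(y)-\varphi(z)\|.\tag{3.3}$$

The case $s=t$ shows $\varphi\ge0$, so $\nu$ is a weight and $\varphi(x)\in P(\nu)$. Tight pairs are preserved by the definition of $\nu$. Therefore $\varphi(x)\in T(\nu)$.

(3). Now all $g_j$ are strictly increasing. So $\varphi$ is injective on each face, and above $a_j'>0$ whenever $a_j>0$. Thus the converse of (1) holds within a face. Equality in (3.2), for a coordinate attaining $\|y-x\|$, shows that distances add up along the image of any geodesic chain. This gives injectivity and the converse of (1) in general. Finally, if $st$ is tight at $\varphi(x)$, then (3.3) forces $x=z\in T_{st}$. □

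**Proposition 3.3.** *The equation $d\varphi=w\,dx$ along the edges of $\Gamma$ defines a linear bijection between admissible maps $\varphi$ and invariant functions $w$.*

*Proof.* By Lemma 3.1, an admissible $\varphi$ has such a derivative $w:\Gamma\to[0,1]$. On an edge of a 2-face along which $a_j$ varies, we have $w=g_j'(a_j)$. Hence $w$ is preserved by both shots of that face. On a face of higher dimension, $w=\lambda$. So $w$ is invariant.

The function $w$ determines $\varphi$ on $\Gamma$ up to a constant vector, and (A2) fixes this vector. Lemma 3.1 then determines $\varphi$ on every face.

Conversely, let $w$ be invariant. In a 2-face $F$, let $g_j'(a)$ be the common value of $w$ at the two boundary points with $a_j=a$. The map $g_1(a_1)u_1+g_2(a_2)u_2$ has differential $w\,dx$ along $\partial F$. Thus $w\,dx$ has zero integral around $\partial F$. Since $T(\mu)$ is contractible, the boundaries of 2-faces generate the cycles of $\Gamma$. Therefore $w\,dx$ has a primitive $\varphi$ on $\Gamma$.

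Extend $\varphi$ to the 2-faces by (3.1). On the 1-skeleton of a face of higher dimension, and hence on its 2-faces, $\varphi$ has the form $\lambda x+v$. Extend it by the same formula. The resulting map is continuous and satisfies (A1). Its coordinate $s$ is constant on the connected complex $T_{ss}$, so adding a constant vector gives (A2). □

We write $\varphi_w$ for the admissible map of $w$, and $\mu_w$ for its weight from Lemma 3.2 (2). Both depend linearly on $w$, and $w=1$ gives the identity map and $\mu$. If $\mu_w=0$, then $\varphi_w$ takes values in $T(0)=\{0\}$, so $w=0$.

## 4 Proofs of Theorems 1.2 and 1.5

*Proof of Theorem 1.5* (1). Let $(\varphi_i)$ be a splitting. A pair tight at $x=\sum_i\varphi_i(x)$ is tight at every $\varphi_i(x)$, which gives (A2).

Let $u$ be a diagonal of $F$ and $x,x+\tau u\in F$ with $\tau>0$. The vectors $v_i=\varphi_i(x+\tau u)-\varphi_i(x)$ lie in $L_F$ and satisfy $\sum_iv_i=\tau u$ and $\sum_i\|v_i\|=\tau$. Since $u$ is an extreme point of the unit ball of $L_F$, we get $v_i=\|v_i\|u$. So every map in a splitting is admissible. Thus $\varphi_i=\varphi_{w_i}$, with $\sum_iw_i=1$ and $\mu_i=\mu_{w_i}$.

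Conversely, suppose $\sum_iw_i=1$. The maps $\varphi_{w_i}$ sum to the identity, and their weights sum to $\mu$. Summing Lemma 3.2 (1) over $i$, for a coordinate attaining $\|y-x\|$, shows that they form a splitting. Proposition 2.2 completes the proof. □

The product of invariant functions is invariant. This gives the classical Riesz refinement property, on which the next proof rests.

*Proof of Theorem 1.2.* The cone $C=C(\mu)$ is closed, convex and pointed, and it is a lockable family. If a member of $C$ is a sum of lockable weights, these weights also belong to $C$. So a nonzero member of $C$ is irreducible exactly when it spans an extreme ray.

Suppose that generators of distinct extreme rays are linearly dependent. Then there is an equation

$$\nu=\sum_i\nu_i=\sum_j\nu_j'$$

whose terms are nonzero and lie on pairwise distinct extreme rays. Apply Theorem 1.5 (1) to $\nu$. It gives $\nu_i=\nu_{w_i}$ and $\nu_j'=\nu_{w_j'}$ with $\sum_iw_i=\sum_jw_j'=1$. The weights $\nu_{ij}=\nu_{w_iw_j'}$ lie in $C$, and

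$$\sum_j\nu_{ij}=\nu_i,\qquad\sum_i\nu_{ij}=\nu_j'.$$

Each $\nu_{ij}$ therefore lies on two distinct extreme rays and is zero. This contradiction proves (1).

Since $\mu\in C$, and the terms of any expression as in (2) lie in $C$, assertion (2) follows from (1) and Remark 2.3. □

The next lemma adapts the idea, going back to Katok [13], that an invariant measure of a minimal interval exchange is determined by the measures of the exchanged intervals. The resulting dichotomy parallels Imanishi's theorem on systems of isometries; see [7].

**Lemma 4.1.** *For invariant $w,w'$, we have $\mu_w=\mu_{w'}$ if and only if $w=w'$ almost everywhere on $\overline Z$ and $w,w'$ have the same integral over every gap.*

*Proof.* If the conditions hold, $w$ and $w'$ have the same integral over every edge. Then $\varphi_w$ and $\varphi_{w'}$ agree at the vertices, so their weights agree.

Conversely, let $\mu_w=\mu_{w'}$ and put $\delta=\varphi_w-\varphi_{w'}$. A vertex is determined by its tight pairs, so $\delta$ vanishes at the vertices. It also vanishes on faces of dimension at least three, where it is affine.

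Suppose $\delta(x)=0$, and let a shot in direction $u$ take $x$ to an interior point $y$ of an edge. Then $\delta(y)$ is parallel both to $u$ and to that edge, so $\delta(y)=0$. Hence $\delta=0$ on $Z$, and thus on $\overline Z$. In particular, $\delta$ vanishes at the ends of every gap. Finally, a Lipschitz function has zero derivative almost everywhere on its zero set. □

*Proof of Theorem 1.5* (2). Let $(w_i)$ and $(w_i')$ both represent the factors as in (1). For $i\ne j$, the weight of $w_iw_j'$ is a multiple of both $\mu_i$ and $\mu_j$, so $w_iw_j'=0$. It follows that $w_i=w_iw_i'=w_i'$. Thus $w_i$ is unique, and it is the indicator of a set $\Gamma_i$.

By irreducibility, for every invariant $w$ there is $\lambda\in[0,1]$ such that

$$w\chi_{\Gamma_i}\ \text{ and }\ \lambda\chi_{\Gamma_i}\ \text{ have the same weight.}\tag{4.1}$$

Let $B$ be a band, and suppose that $\Gamma_i\cap B$ has positive measure. Apply (4.1) to the invariant function $\chi_B$. Here $\lambda>0$, so Lemma 4.1 shows $\Gamma_i\subseteq B$ up to a null set. Since shots are affine on gaps, $\Gamma_i$ occupies the same proportion of every gap of $B$. By Lemma 4.1 again, $\mu_i$ is a multiple of $\mu_{\chi_B}$. Only one index $i$ can have this property, so $\Gamma_i=B$.

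Every remaining $\Gamma_i$ lies in $\overline Z$ up to a null set. For such a set, (4.1) and Lemma 4.1 give $w=\lambda$ on $\Gamma_i$. □

## 5 Proof of Theorem 1.6

Recall the networks $G_W$ from Section 2. After its coordinates on pairs in $S$ are omitted, the extension polyhedron of $\mu$ to $S\cup W$ in [8, Section 7] is $Q_{G_W}(\mu)$. A *primitive extension* is a vertex of this polyhedron that is positive on all edges inside $W$. Up to renaming $W$, there are finitely many of them exactly when their sizes $|W|$ are bounded. A finite set $W\subseteq T(\mu)$ gives a minimal point of $Q_{G_W}(\mu)$, namely the length used in Proposition 2.2. The set is called *primitive* if this point is a vertex.

(a) ⇒ (b). This implication follows from Hirai's arguments, which do not use rationality. A 3-face contains arbitrarily large finite sets $W$ whose metric spans an extreme ray of the metric cone [8, Section 10]. Write the point given by $W$ as a convex combination of vertices. Each of these vertices restricts to a metric on $W$, hence to a multiple of the given one. At least one multiple is positive, and that vertex is a primitive extension. So (a) forces $\dim T(\mu)\le2$.

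In dimension at most two, the vertices of $T(\mu)$ form a primitive set, and a primitive set remains primitive when the image of one of its points under a shot is added [8, Corollary 7.3, Lemma 7.5]. Therefore $Z$ is finite.

(b) ⇒ (c). An edge of a 2-face is parallel either to a diagonal or to $u_1\pm u_2$, and the alternative does not depend on the 2-face [8, Propositions 6.3 and 6.4]. Count edges of the second kind with half their length. Shots preserve this reduced length, so all gaps of a band $B$ have the same reduced length $\omega$. Along every edge, $\varphi_{\chi_B}$ then changes by a vector in $\omega\mathbf Z^S$. By (A2), it maps all vertices into $\omega\mathbf Z^S$, so $\mu_{\chi_B}/\omega$ is integral. As $Z$ is finite, every factor comes from a band.

(c) ⇒ (a). Write the factors as $a_i\nu_i$ with $a_i>0$ and $\nu_i$ rational, and put $\nu=\sum_i\nu_i$. By (2.1),

$$Q_{G_W}(\mu)=\sum_ia_iQ_{G_W}(\nu_i),\qquad Q_{G_W}(\nu)=\sum_iQ_{G_W}(\nu_i).$$

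These polyhedra have the same normal fan. For $|W|=1$ they are $P(\mu)$ and $P(\nu)$, so $\dim T(\nu)\le2$. Corresponding vertices $\sum_ia_i\ell_i$ and $\sum_i\ell_i$ have the same zero coordinates. Hence the primitive extensions of $\mu$ correspond to those of the rational weight $\nu$. The latter are finite in number by [8, Corollary 10.3]. □

## 6 Constructions of large lockable families

We first prove a locking theorem for metrics with values $1$ and $2$.

**Proposition 6.1.** *Let $H_1\supseteq\dots\supseteq H_m$ be triangle-free graphs on $S$. Let $\mu_i$ be the metric that is $1$ on the edges of $H_i$ and $2$ on the other pairs of distinct terminals. Then $\mu_1,\dots,\mu_m$ are lockable.*

*Proof.* Let $\varepsilon_i$ be the indicator of the edges of $H_i$, and put $\varepsilon=\sum_i\varepsilon_i$ and $\mu=\sum_i\mu_i$. For $x\in P(\mu)$, put $y(s)=(m-x(s))_+$. If $s\ne t$ and $y(s),y(t)>0$, then $y(s)+y(t)\le\varepsilon(s,t)$. So the support of $y$ is a clique of $H_1$, and $y$ lies in one of the following *pieces*:

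- a segment $[0,m\chi_s]$;
- a triangle consisting of the $y\ge0$ supported in $\{s,t\}$ with $y(s)+y(t)\le\varepsilon(s,t)$.

Let $g_i$ be the odd function with $g_i(\tau)=\min\{1,(\tau-i+1)_+\}$ for $\tau\ge0$. The $g_i$ are nondecreasing, sum to the identity on $[-m,m]$, and satisfy $g_i(\varepsilon(s,t))=\varepsilon_i(s,t)$. For $y$ supported in $\{s,t\}$, define $y_i$, also supported in $\{s,t\}$, by

$$y_i(s)\pm y_i(t)=g_i\big(y(s)\pm y(t)\big).$$

This is independent of the choice of $\{s,t\}$, and $0\le y_i\le1$. On a triangle we have $y_i(s)+y_i(t)\le\varepsilon_i(s,t)$. On a segment, $y_i$ is supported in $\{s\}$. Put

$$\varphi_i(x)(u)=1-y_i(u)+\max_{s\ne u}\big(y_i(s)-\varepsilon_i(s,u)\big)_+\qquad(u\in S).$$

Then $\varphi_i(x)\in P(\mu_i)$. Indeed, the inequality for a pair follows from the bound on a triangle if $y_i$ is positive at both ends, and from the last term otherwise. If $x(s)=0$, then $y=m\chi_s$ and $y_i=\chi_s$, so $\varphi_i(x)(s)=0$.

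On a fixed piece and for fixed $u$, one of the last two terms of $\varphi_i(x)(u)$ vanishes identically. Also $\max(|a|,|b|)=(|a+b|+|a-b|)/2$. So if $x,x'$ are mapped to the same piece, then

$$\sum_i\|\varphi_i(x)-\varphi_i(x')\|\le\sum_i\|y_i-y_i'\|=\|y-y'\|\le\|x-x'\|.$$

Every segment in $P(\mu)$ can be cut into finitely many parts, each mapped into one piece. Hence condition (c) of Proposition 2.2 holds. □

For $s\in S$ and $X\subseteq S\setminus\{s\}$, put $\delta_{s,X}=\sum_{t\in X}\mathbf 1_{st}$.

**Lemma 6.2.** *Let $\nu$ be a weight such that $h=\nu(s,\cdot)$ lies in $P(\nu)$ and vanishes outside $X$. Then $\nu$ and $\delta_{s,X}$ are lockable.*

*Proof.* Let $x\in T(\nu+\delta_{s,X})$. If $x(s)\ge1$, decompose $x$ into $x-\chi_s\in P(\nu)$ and $\chi_s\in P(\delta_{s,X})$. If $x(s)=1-\tau\le1$, then

$$x\ge h+\big((1-\tau)\chi_s+\tau\chi_X\big).$$

The two terms lie in $P(\nu)$ and $P(\delta_{s,X})$. So equality holds by minimality, and we use this decomposition. The two rules agree when $x(s)=1$, and under each rule one term is constant. Since $T(\nu+\delta_{s,X})$ is geodesic, they define a splitting. □

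*Proof of the lower bounds in Theorem 1.3.* Start with the complete bipartite graph on $B=B_1\cup B_2$ and delete its edges one at a time. Proposition 6.1 gives a lockable family of metrics on $B$ whose span contains $\mathbf 1_e$ for all $e\in B_1\times B_2$. Taking $B=S$, with parts as equal as possible, gives $r_{\rm met}(n)\ge\lfloor n^2/4\rfloor$.

Now let $S$ be the disjoint union of $B$ and $A=\{a_1,\dots,a_k\}$. Extend these metrics by zero on the pairs meeting $A$; they remain lockable. For each $s\in B$, add successively the weights $\delta_{s,X}$ with

$$X=(B\setminus\{s\})\cup\{a_1,\dots,a_j\}\qquad(j=0,1,\dots,k).$$

Every weight $\nu$ in this list satisfies $\nu(s,\cdot)\in P(\nu)$ for all $s\in B$. When $\delta_{s,X}$ is added, all earlier weights vanish on the pairs $st$ with $t\notin X$. So Lemma 6.2 applies to the current sum at each step, and the whole family is lockable by (1.1).

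Its span contains $\mathbf 1_e$ for every pair $e$ joining two of the sets $A,B_1,B_2$. Three parts as equal as possible give $r(n)\ge\lfloor n^2/3\rfloor$. □

## 7 Proof of the upper bounds in Theorem 1.3

A pair $e$ of distinct terminals is *free* for $\mu$ if, for some $\epsilon>0$, the functions $\mu\pm\epsilon\mathbf 1_e$ are lockable weights. In particular, $\mu(e)>0$. Lockability is inherited by restrictions to subsets of $S$, since the other terminals may be isolated in the network. Hence so is freeness.

Suppose that $K(x)$ induces on $W\subseteq S$ a perfect matching and no loops. The face of $P(\mu|_W)$ where this matching is tight is a polytope of dimension $|W|/2$, which we call the *cell* of $W$. Use one end of each matching edge as a coordinate. The other pairs and loops then give inequalities with pairwise different normal directions. So each facet of the cell is defined by a unique pair or loop.

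The rigidity of 3-faces in Lemma 3.1 restricts the free pairs.

**Lemma 7.1.** *Let $\mu$ be a weight on seven terminals, and suppose that $K(x)=\{ol,ol',pp',qq'\}$ for some $x\in P(\mu)$. Let $F$ be the cell of $\{o,l,p,p',q,q'\}$. Then $ol$ is not free, and no free pair containing $l$ defines a facet of $F$.*

*Proof.* Let $F'$ be the cell of $\{o,l',p,p',q,q'\}$. Regard $F$ and $F'$ as polytopes in $\mathbf R^3$ through the coordinates $o,p,q$. For another weight $\nu$, let $F(\nu)$ and $F'(\nu)$ be the polytopes defined by the same two matchings.

Lift $F$ to $T(\mu)$ by giving the coordinate $l'$ its least feasible value, which is a convex piecewise linear function on $F$. Its domains of linearity lift to 3-faces of $T(\mu)$, connected through common 2-faces. The same holds for $F'$. The 3-face containing $x$ occurs in both lifts. By Lemma 3.1, every admissible map is therefore given by one formula $y\mapsto\lambda y+v$ on both lifts.

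Suppose that the lemma fails. Put $\nu=\mu+\epsilon\mathbf 1_{ol}$ if $ol$ is free. Otherwise put $\nu=\mu-\epsilon\mathbf 1_e$, where $e\ni l$ is a free pair defining a facet of $F$. There is a splitting with weights $\nu/2$ and $\mu-\nu/2$. Twice its first map takes $T(\mu)$ into $P(\nu)$, preserves tight pairs, and has the form $\lambda y+v$ with $\lambda\ge0$ on both lifts. It carries each facet inequality to the corresponding inequality for $\nu$. Hence, in our three coordinates,

$$F(\nu)=\lambda F+v,\qquad F'(\nu)=\lambda F'+v.$$

Only a pair containing $l$ was changed. So $F'(\nu)=F'$ and $\lambda=1$.

On the other hand, $F(\nu)$ strictly contains $F$. This is clear in the second case. In the first case, all inequalities containing $l$ are relaxed. One of them defines a facet, because only these inequalities bound the coordinate $o$ from above. A translate of $F$ cannot strictly contain $F$, so we have a contradiction. □

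We look for such configurations with a fractional perfect matching, as Develin [2] did in bounding the dimension of generic tight spans.

Given a partition of the terminals, call a pair *cross* if its ends lie in different parts. The other pairs and the loops are *inner*. Call $\mu$ *generic* if no rational linear relation among its values on pairs involves a cross pair.

**Lemma 7.2.** *Let the terminals be divided into $q$ parts of size $19$. Let $\mu$ be a generic weight for which all cross pairs are free. Then $q\le3$, and $q\le2$ if $\mu$ is a metric.*

*Proof.* In a cell, call a terminal $l$ *blocked* if some pair $lu$ with $u\ne l$ defines a facet. If $l$ is not blocked and is matched to $o$, we can move from any point of the cell along $\chi_o-\chi_l$ until the coordinate $l$ vanishes. Since $\mu$ is positive on cross pairs, we obtain:

(∗) Of two terminals lying in different parts and in different matching edges of a cell, at least one is blocked.

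Let $x$ minimize the sum of the coordinates over $P(\mu)$, and put $K=K(x)$. By genericity, no linear dependence among the vectors $\chi_s+\chi_t$ $(st\in K)$ involves a cross edge. Consequently, any vector $v$ can be modified so that the sums $v(s)+v(t)$ stay the same on the inner edges of $K$ and take arbitrary prescribed values on its cross edges.

*Step 1: $K$ has no four disjoint cross edges.* Suppose it has. Start from $v=\chi_S$, and prescribe $0$ on these four edges and $1$ on the other cross edges. A small move from $x$ in the resulting direction leaves only the four edges tight.

By (∗), the cell of their eight ends has a facet defined by a pair $lu$, where $ol$ and $uu'$ are two of the four edges. Take a relative interior point of this facet and delete $u'$. The tight graph is the path $o,l,u$ together with two disjoint edges. The edge $ol$ of this path is free, contrary to Lemma 7.1.

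Call a part *active* if $K$ has two disjoint edges among the loopless terminals of that part.

*Step 2: at most two parts are active.* Suppose that $A,B,C$ are active. By a small move, make all cross pairs slack and keep the inner edges of $K$ tight. Discard the terminals with loops.

Suppose first that the remaining edges in $A$, or those in $B$, form a matching; say those in $A$. Take two edges in $A$, one in $B$ and one in $C$. By (∗), some terminal $l$ of $B\cup C$ is blocked in their cell, necessarily by a cross pair $lu$. The construction of Step 1 gives a path $o,l,u$ whose edge $lu$ is free. This again contradicts Lemma 7.1.

Otherwise, there are paths $l_A,o_A,l_A'$ in $A$ and $l_B,o_B,l_B'$ in $B$. Keep only these six terminals and the ends of one edge in $C$. Slightly lower the two centers and raise the four ends by the same amount, so that both paths become induced. Consider the cell of $o_Al_A$, $o_Bl_B$ and the edge in $C$. By (∗), either $l_A$ or $l_B$ is blocked, necessarily by a cross pair. Adding $l_A'$ or $l_B'$, respectively, we contradict the second assertion of Lemma 7.1.

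*Step 3: a part with at most one loop is active.* Suppose that such a part $A$ is not active. The cross edges of $K$ are covered by six terminals, by Step 1. The edges inside $A$ are covered by three. So a set $R$ of at most nine terminals covers all edges meeting $A$.

By the optimality of $x$, the vector $\chi_S$ is a nonnegative combination of the vectors $\chi_s+\chi_t$ $(st\in K)$. Each terminal of $A\setminus R$ receives its unit from edges going to $R$. Hence $10\le|A\setminus R|\le|R|\le9$, which is absurd.

All loops of $K$ lie in one part, since $\mu$ is positive on cross pairs. Steps 2 and 3 give $q\le3$. If $\mu$ is a metric, two loops at $s,s'$ would give $\mu(s,\cdot)=\mu(s',\cdot)$, which contradicts genericity when $q\ge2$. All parts are then active, and $q\le2$. □

*Proof of the upper bounds.* Take a finite lockable family, and let $L$ be its span. Put $q=3$ if it consists of metrics, and $q=4$ otherwise. Choose a graph $H$ on $S$ such that the functionals $\nu\mapsto\nu(e)$ $(e\in H)$ form a basis of the dual space of $L$. We claim that, for a sufficiently large constant $t$, the graph $H$ contains no complete $q$-partite graph with parts of size $t$.

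Suppose that it does. Consider the $\Theta(t^{19q})$ sets $U$ having $19$ terminals in each of these parts.

Assume first that, for every such $U$, some linear relation valid on $L$ among the pairs in $U$ involves a cross pair $e(U)$. There are $O(t^{19q-2})$ possible sets $U\setminus e(U)$. So one such set $R$ occurs with $\Omega(t^2)$ different pairs $e(U)$. The functionals of these pairs are independent, since the pairs belong to $H$. Yet they lie in the span of the functionals of the $O(t)$ pairs that meet $R$ and lie within the $q$ parts. This is impossible for large $t$.

Hence, for some $U$, the space $L|_U$ contains $\mathbf 1_e$ for every cross pair $e$. Take $\mu$ in the relative interior of the cone generated by the restricted family, and perturb its cross values to make it generic. This cone is lockable, so all cross pairs are free. This contradicts Lemma 7.2 and proves the claim.

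By the Erdős–Stone theorem [5], a graph on $n$ vertices that excludes a fixed complete $q$-partite graph has at most $\big(1-\frac1{q-1}+o(1)\big)\frac{n^2}{2}$ edges. Since $H$ has $\dim L$ edges, both bounds follow. □

## 8 Interval exchanges and the proof of Theorem 1.4

A *partial translation* of $[0,1]$ is a translation between two closed subintervals of positive length.

**Proposition 8.1.** *Let $\theta_1,\dots,\theta_k$ be partial translations of $[0,1]$. There is a metric on $k+5$ terminals, with a 2-dimensional tight span, whose invariant functions $w$ correspond bijectively to the measurable functions $\gamma:[0,1]\to[0,1]$ satisfying $\gamma\circ\theta_j=\gamma$ almost everywhere on the domain of each $\theta_j$. On each edge, $w$ is the composition of $\gamma$ with a fixed nonconstant affine map.*

*Proof.* In the $l_\infty$-plane with coordinates $(\xi,\zeta)$, put $a=\xi+\zeta$ and $b=\xi-\zeta$. Let $D=\{0\le a,b\le1\}$. Its corners are $(0,0)$, $(1,0)$ and $(1/2,\pm1/2)$. The graphs $b=\theta_j(a)$ and $b=a$ are horizontal segments in $D$, which we call *mirrors*.

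Take one terminal $t$ for each mirror and each corner. Write the corresponding set as $R_t=[\alpha_t,\beta_t]\times\{\zeta_t\}$, and put $r_t=(\beta_t-\alpha_t)/2$. For $s\ne t$, define

$$\mu(s,t)=r_s+r_t+\mathrm{dist}(R_s,R_t).$$

This is a metric, because $R_t$ has diameter $2r_t$. In the coordinates $\rho(t)=x(t)-r_t$, the polyhedron $P(\mu)$ is given by $\rho(t)\ge-r_t$ and

$$\rho(s)+\rho(t)\ge\max\{|\zeta_s-\zeta_t|,\ \alpha_s-\beta_t,\ \alpha_t-\beta_s\}\qquad(s\ne t).\tag{8.1}$$

We claim that $T(\mu)$ consists of the following points.

(i) For $p\in D$, the point $\rho(t)=\mathrm{dist}(p,R_t)$.

(ii) For a mirror $m$ and numbers $h\ge0$ and $u\in[\alpha_m+h,\beta_m-h]$, the point

$$\rho(m)=-h,\qquad\rho(t)=\max\{h+|\zeta_t-\zeta_m|,\ u-\beta_t,\ \alpha_t-u\}\quad(t\ne m).$$

The points (ii) form a triangular *fin*, attached to $D$ along the mirror at $h=0$.

All these points satisfy (8.1). To see that they are minimal, consider first (i). The four corners have the values $\xi$, $1-\xi$ and $1/2\mp\zeta$. The value $\rho(t)$ is one of $\alpha_t-\xi$, $\xi-\beta_t$ and $\pm(\zeta-\zeta_t)$, so $t$ forms a tight pair with the respective corner. In (ii), the left and right corners have the values $u$ and $1-u$. So each $t\ne m$ forms a tight pair with $m$ or with one of these two corners, and $m$ forms one with the top corner.

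Conversely, let $\rho\in T(\mu)$. If $\rho\ge0$, the boxes $\{p\mid\mathrm{dist}(p,R_t)\le\rho(t)\}$ meet pairwise, so they have a common point. Truncating $a$ and $b$ to $[0,1]$ is a non-expansive retraction onto $D$, so this point may be taken in $D$. Thus $\rho$ dominates a point (i).

If $\rho(m)=-h<0$, the intervals $[\alpha_t-\rho(t),\beta_t+\rho(t)]$ are nonempty and meet pairwise. For a common point $u$, inequality (8.1) shows that $\rho$ dominates the point (ii). In both cases equality holds by minimality. This proves the claim.

The set $D$ is a subcomplex, being the locus where the top and bottom corners form a tight pair. Hence the 2-faces are the common domains of linearity of the coordinates in $D$ and in the fins. Their diagonals have directions $(1,\pm1)$ in the parameters $(\xi,\zeta)$ or $(u,h)$. The formulas show that every edge either has one of these directions or lies in a mirror.

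Let $w$ be invariant. On almost every line $a=\text{const}$ in $D$, it takes one value $\gamma_1(a)$ at all crossings with edges. Likewise it takes one value $\gamma_2(b)$ on almost every line $b=\text{const}$. On a mirror the two values agree. The mirror $b=a$ gives $\gamma_1=\gamma_2=:\gamma$, and the others give $\gamma\circ\theta_j=\gamma$.

Conversely, such a $\gamma$ defines $w$ on the edges in $D$. Each diagonal line in a fin meets the mirror once and must carry the value found there. Each edge of the fin off the mirror is crossed by exactly one of the two families of lines. So $w$ extends uniquely to an invariant function. □

*Proof of Theorem 1.4.* Keane [14] constructed an exchange $\theta$ of four intervals that is minimal and has exactly two ergodic invariant probability measures. By minimality, these measures have full support and no atoms. Reparametrize $[0,1]$ by the distribution function of their mean. Then $\theta$ is still a minimal exchange of four intervals, and Lebesgue measure has exactly two ergodic components.

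Let $\mu$ be the metric on nine terminals given by Proposition 8.1. By minimality, every nonzero invariant function has positive integral over every segment of $\Gamma$. There is therefore no band, since the middle halves of the gaps of a band would form an invariant set. By Theorem 1.5 (2), $\mu$ has exactly two factors, one for each ergodic component. They are non-proportional irreducible metrics.

Let $\nu$ be either factor, and let $\varphi$ be its admissible map. It is injective on every edge, so Lemma 3.2 (3) applies. Every $\mu$-optimal multiflow is $\nu$-optimal, and it remains to prove the converse.

In a given network, take the points $x^v\in T(\mu)$ from the proof of Proposition 2.2. The lengths

$$\ell(uv)=\|x^u-x^v\|,\qquad\ell'(uv)=\|\varphi(x^u)-\varphi(x^v)\|$$

are optimal for $\mu$ and $\nu$, respectively. Let $f$ be $\nu$-optimal. An edge not saturated by $f$ has $\ell'=0$, and hence $\ell=0$ by injectivity.

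A path used by $f$ from $V_s$ to $V_t$ has $\ell'$-length $\nu(s,t)$. So the coordinate $\varphi(x^v)(s)$ increases by the full $\ell'$-length on each edge of the path, and $st$ is tight at the last point. By Lemma 3.2 (3), the same is true of $x^v$ and $\ell$. The path therefore has $\ell$-length $\mu(s,t)$. By complementary slackness, $f$ is $\mu$-optimal.

Thus both factors have exactly the optimal multiflows of $\mu$. □

**Remark 8.2.** An irrational rotation gives a metric on seven terminals with a 2-dimensional tight span and no band. Its set $Z$ is infinite. So the second conditions in Theorem 1.6 (b) and (c) are needed even for metrics.

## 9 Concluding remarks

For non-metric weights, the multiport convention matters. The two-commodity weight with values $2$ and $1$ has a $2\times1$ rectangle as its tight span. Its billiard has a single band, so the weight is irreducible. With single-vertex terminals, however, the two-commodity flow theorem lets one maximize the first commodity and the total flow simultaneously, so this weight decomposes. We do not know whether uniqueness holds for non-metric weights in the single-vertex setting.

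Our upper bounds use the Erdős–Stone theorem and determine only the leading terms. It would be interesting to know whether $r_{\rm met}(n)=n^2/4+O(n)$ and $r(n)=n^2/3+O(n)$.
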